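# Finding Perturbed Rank-One Tensors in an Adversarial Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms for overcomplete tensor decomposition reduce to finding the rank-one tensors in a linear subspace. This problem is NP-hard, and the known polynomial time guarantees assume that the whole subspace is generic or randomly perturbed. We study what happens when only the tensors that we want to find are perturbed.

The input is the span of $r$ tensors $a_i^{\otimes\ell}$, with each $a_i\in\mathbb R^n$ slightly perturbed, together with an arbitrary subspace of dimension $R$. For $R+r\le cn^\ell$, we determine how much of each $a_i$ can be recovered.

- A polynomial time algorithm lists at most $R+r$ subspaces of $\mathbb R^n$, each of dimension at most $1+(1+\delta)R/\binom{n+\ell-2}{\ell-1}$, such that every $a_i$ is close to one of them. It tolerates inverse polynomial noise.
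- This dimension is optimal up to the factor $1+\delta$, regardless of running time. In particular, recovery of the directions of the $a_i$ has a sharp threshold at $R=\binom{n+\ell-2}{\ell-1}$.
- The same algorithm applies to a smoothed tensor of order $2\ell$ with an adversarial error of flattening rank $R$, even if the error is polynomially larger than the signal.

## 1 Introduction

Smoothed analysis explains why tensor methods can succeed on problems that are intractable in the worst case. For instance, a tensor $\sum_i a_i^{\otimes2\ell}$ with $\Omega(n^\ell)$ randomly perturbed components can be decomposed in polynomial time. This was shown by Ma, Shi and Steurer [MSS16] for $\ell=2$, and by Bhaskara, Chen, Perreault and Vijayaraghavan [BCPV19] for every $\ell$. Like Cardoso's FOOBI algorithm [Car91, DCC07], the latter work looks for rank-one tensors in the column space of a flattening.

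Two results of [BCPV19] make an interesting pair. The first is geometric: one perturbed tensor $a^{\otimes\ell}$ is far from an *arbitrary* fixed subspace $W$ of large codimension. The second is algorithmic: the $a_i$ can be found from the span of the $a_i^{\otimes \ell}$, provided that *all* of them are perturbed. We ask whether the first result has an algorithmic counterpart.

*If $W$ is chosen by an adversary, can we find $a$ from $W+\operatorname{span}(a^{\otimes\ell})$?*

There are two obstacles. First, $W$ may contain infinitely many rank-one tensors, or encode a hard instance of the problem. Existing analyses show that the planted tensors are the only solutions and that an associated matrix is well conditioned. Both statements can fail here.

Second, a small $W$ can erase information. If $W$ consists of the symmetrizations of all tensors $e_1\otimes\tau$, then the input does not depend on the first coordinate of $a$. This $W$ has dimension only $\binom{n+\ell-2}{\ell-1}$.

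We show that erasing coordinates in this way is essentially the worst that an adversary can do, even against polynomial time algorithms.

## 2 Our Results and Techniques

Let $\mathrm{Sym}^d(K)$ be the space of symmetric tensors of order $d$ over $K$, and let $D_d=\dim\mathrm{Sym}^d(\mathbb R^n)=\binom{n+d-1}{d}$. A *$\rho$-perturbed vector* is a fixed vector of length at most $1$ plus $N(0,\rho^2/n)^n$ noise, where $\rho\in(0,1]$. Throughout, $\ell\ge2$ and $\delta\in(0,1)$ are fixed. All constants may depend on them, and $n$ is sufficiently large.

### 2.1 Rank-one tensors in a subspace

**Theorem 2.1.** *There are constants $c,C>0$ and a randomized algorithm with the following guarantee. Let $W\subseteq\mathrm{Sym}^\ell(\mathbb R^n)$ be any fixed subspace of dimension at most $R$. Let $a_1,\dots,a_r$ be independent $\rho$-perturbed vectors, where $R+r\le cn^\ell$, and let*
$$S=W+\operatorname{span}\{a_1^{\otimes\ell},\dots,a_r^{\otimes\ell}\}.$$
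*The algorithm is given $R$, $\rho$, $\varepsilon\in(0,1)$, and a matrix within $(\varepsilon\rho/n)^C$ of the projector $\Pi_S$. It runs in time $\mathrm{poly}(n,1/\rho,1/\varepsilon)$. With probability at least $1-\varepsilon-e^{-\Omega(n)}$, it outputs at most $R+r$ subspaces of $\mathbb R^n$, each of dimension at most*
$$1+\big\lfloor(1+\delta)R/D_{\ell-1}\big\rfloor,$$
*such that every $a_i$ is within distance $\varepsilon$ of one of them.*

The subspace $W$ may depend on the unperturbed vectors, but not on the perturbations. The small input error may depend on both. The term $\varepsilon$ in the failure probability comes only from the algorithm's own randomness.

The dimension bound is nearly exact.

**Proposition 2.2.** *Let $k=\lfloor R/D_{\ell-1}\rfloor<n$ and $\varepsilon<1/3$. There is an instance with $\dim W\le R$ on which the following holds. Any procedure that is given $S$ and lists $J$ subspaces of dimension at most $k$ comes within $\varepsilon$ of $a_1$ with probability at most $20J\varepsilon\sqrt n/\rho+e^{-\Omega(n)}$.*

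So the lines spanned by the $a_i$ can be listed efficiently when $R<D_{\ell-1}/(1+\delta)$, and in general cannot be listed at all when $R\ge D_{\ell-1}$. For $\ell=2$, we can find $\Omega(n^2)$ perturbed rank-one matrices after any $0.99n$ matrices are added to their span, whereas $n$ added matrices can prevent this. Beyond the threshold, an adversary needs about $n$ further matrices for each direction that it hides.

### 2.2 Tensor decomposition with low-rank errors

**Theorem 2.3.** *Let $E$ be any fixed symmetric tensor of order $2\ell$, with $\|E\|_F\le1$, whose $n^\ell\times n^\ell$ flattening has rank at most $R$. The conclusion of Theorem 2.1 also holds when the input is a tensor within Frobenius distance $(\varepsilon\rho/n)^C$ of $E+\sum_{i\le r}a_i^{\otimes2\ell}$.*

By rescaling, any polynomial bound on $\|E\|_F$ suffices. For example, $E$ may be a signed combination of $R$ unperturbed components. We assume nothing about its conditioning.

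**Comparisons.** When $R=0$, Theorem 2.1 recovers the directions of $\Omega(n^\ell)$ components, as in [BCPV19]. Johnston, Lovitz and Vijayaraghavan [JLV23] allow additional basis vectors and treat general varieties, but their additional vectors are generic. Dastidar, Weicht and Wein [DWW25] improve the constant in that model for rank-one matrices. Bhaskara et al. [BEG+24] certify that a subspace is far from a variety when its entire basis is perturbed. The decomposition algorithms of [MSS16, HSS19] tolerate errors that are small in spectral norm.

To our knowledge, no earlier guarantee at dimension $\Omega(n^\ell)$ allows an arbitrary $W$, or a large error of low rank. Our constant $c$ is small and our polynomial exponents are large. We have not optimized them.

### 2.3 Techniques

View $I=S^\perp$ as a space of polynomials of degree $\ell$. Fix a planted vector $a$. Let $f$ be a polynomial that is orthogonal to $W$, vanishes at the other planted vectors, and has $f(a)\neq0$. We look for linear forms $h$ such that $hf$ lies in the ideal generated by $I$. Every such $h$ vanishes at $a$. The algorithm has three steps.

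1. We compute a large space $H$ of linear forms on which the converse holds: if $h\in H$ and $h(a)=0$, then $hf$ is nearly in the ideal. The space $H$ is found by a random interpolation test. To transfer the outcome of the test to the unknown point $a$, we take a union bound over a net of size $\kappa^{-\Theta(n)}$, where $\kappa$ is inverse polynomial. This requires the $\kappa^{\Omega(n)}$ small-ball bound of [BCPV19].
2. We scan a random plane in $H$ for lines on which multiplication by $h$, modulo the ideal, drops rank. The derivative at such a line reveals the projection of $a$ to $H$. A biorthogonality argument shows that few lines behave this way, whatever the conditioning of $W$.
3. Given this projection, $a$ satisfies a linear system. We bound the dimension of its solution space in terms of $R$ alone, with the optimal constant.

Passing to degree $\ell+1$ is related to the lifting step of [HSS19] and the normal form method of [TV22]. The interpolation test is inspired by blow-ups of matrix spaces [IQS17]. Using left and right null vectors to identify the true eigenvalues of a singular pencil is a known idea; see [HMP19].

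## 3 Preliminaries

We identify a homogeneous polynomial $g$ of degree $d$ with the symmetric tensor satisfying $g(x)=\langle g,x^{\otimes d}\rangle$. In particular, vectors are linear forms. Unmarked norms are Euclidean or Frobenius norms. We have $\|hg\|\le\|h\|\|g\|$ and $\|\partial_jg\|\le d\|g\|$. Running times are counted in real arithmetic with spectral decompositions.

We use the leave-one-out bound, as in [BCMV14]: if each of $k$ vectors has distance at least $t$ from the span of the others, then their least singular value is at least $t/\sqrt k$. Our other tool is the following.

**Theorem 3.1** ([BCPV19, Theorem 4.2]). *Let $d\ge2$, and let $\Psi$ be a linear map on $\mathrm{Sym}^d(\mathbb R^n)$ with at least $\alpha n^d$ singular values of size at least $\sigma$. For a $\rho$-perturbed vector $a$ and $\omega\in(0,1)$,*
$$\Pr\big[\|\Psi a^{\otimes d}\|<c(d)\,\omega\sigma(\rho/n)^d\big]\le\omega^{c'(d)\alpha n},$$
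*where $c(d),c'(d)>0$.*

**Parameters.** Put $\theta=(\varepsilon\rho/n)^{C_0}$ for a large constant $C_0$. We write $X\lesssim Y$ if $X\le\theta^{-O(1)}Y$, and $O_\theta(t)$ for a term of norm $\lesssim t$. Set
$$\lambda=\theta^{C_1},\qquad\kappa=\lambda^{16},\qquad\eta=\kappa^{14}.$$
The exponents hidden in $\lesssim$ do not depend on $C_1$. We choose $C_1$ last, so that every hidden factor is much smaller than $\lambda^{-1/4}$. The allowed input error is $\eta$.

**Corollary 3.2.** *There is a constant $c_1\in(0,1]$ with the following property. Let $d\in\{\ell-1,\ell\}$, and let $K\subseteq\mathbb R^n$ be a fixed subspace of dimension at least $n/2$. Suppose that $\Psi$ has at least $\frac\delta4\dim\mathrm{Sym}^d(K)$ singular values of size at least $\sigma$ on $\mathrm{Sym}^d(K)$. Then for $\omega\le1/2$,*
$$\Pr\big[\|\Psi(\Pi_Ka)^{\otimes d}\|<2\theta\omega\sigma\big]\le\omega^{c_1n}.$$
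*In particular, except with probability $2^{-c_1n}$, the tensor $(\Pi_Ka)^{\otimes d}$ has distance at least $\theta$ from a fixed subspace of relative codimension at least $\delta/4$.*

For $d\ge2$, this is Theorem 3.1 applied inside $K$. For $d=1$, it follows from the bound on the Gaussian density.

**The input.** We prove Theorems 2.1 and 2.3 together. In the first setting, put $E=\Pi_W$ and $A=\Pi_S$. In the second, regard $E$ as an operator on $\mathrm{Sym}^\ell(\mathbb R^n)$, let $W$ be its range, define $S$ as before, and put $A=E+\sum_ia_i^{\otimes\ell}(a_i^{\otimes\ell})^T$. In both settings the range of $A$ lies in $S$, and we know $\hat A$ with $\|\hat A-A\|_{\rm op}\le\eta$.

**Lemma 3.3.** *With probability $1-e^{-\Omega(n)}$, the following hold for all $i$.*

1. *$\|a_i\|\le3$.*
2. *There is a unit polynomial $f_i\perp W$ of degree $\ell$ with $f_i(a_i)\ge\theta$ and $f_i(a_j)=0$ for $j\ne i$.*
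3. *$a_i^{\otimes\ell}=A\tau_i$ for some $\tau_i$ with $\|\tau_i\|\lesssim1$.*
4. *$\|Ag\|\lesssim\|Eg\|+\sum_j|g(a_j)|\lesssim\|Ag\|$ for all $g$.*

*Proof.* The first claim is a Gaussian tail bound, and the second follows from Corollary 3.2.

In the tensor setting, $Af_i=f_i(a_i)a_i^{\otimes\ell}$. This gives the third claim. It also gives $f_i(a_i)g(a_i)=\langle f_i,Ag\rangle$, from which the fourth follows.

In the subspace setting, only the upper bound on $\|Ag\|$ needs proof. Let $g'=g-Eg$. Then $g'-\sum_ig'(a_i)f_i/f_i(a_i)$ is orthogonal to $S$, and its distance from $g$ is $\lesssim\|Eg\|+\sum_j|g(a_j)|$. ∎

Fix an index $i$, and write $a=a_i$ and $f=f_i$. Define
$$\|g\|_*^2=\|\hat Ag\|^2+\eta^2\|g\|^2,\qquad \|g\|_0^2=\|Eg\|^2+\sum_{j\ne i}g(a_j)^2.$$
The algorithm knows $\|\cdot\|_*$. The seminorm $\|\cdot\|_0$ is independent of $a$, its kernel has codimension at most $cn^\ell$, and $\|f\|_0=0$. By Lemma 3.3,
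$$\|g\|_0+|g(a)|\ \lesssim\ \|g\|_*\ \lesssim\ \|g\|_0+|g(a)|+\eta\|g\|.\tag{1}$$

**Multiplication modulo the ideal.** For $P$ of degree $\ell+1$, let
$$\|P\|_\sharp^2=\min_{g_1,\dots,g_n}\Big\|P-\sum_jx_jg_j\Big\|^2+\sum_j\|g_j\|_*^2,$$
where the $g_j$ have degree $\ell$. This is a quadratic form in $P$, computable by least squares. Write $\|P\|_\sharp=\|BP\|$ with $0\preceq B\preceq \mathrm{Id}$. For a linear form $h$, define an operator on polynomials of degree $\ell$ by
$$M(h)g=B(hg).$$
It is linear in $h$, and $\|M(h)\|_{\rm op}\le\|h\|$.

By (1), $|P(a)|\lesssim\|BP\|$. So there is a vector $\psi_a$ with $\|\psi_a\|\lesssim1$ and $P(a)=\langle\psi_a,BP\rangle$ for all $P$. Hence
$$\langle\psi_a,M(h)g\rangle=h(a)g(a).\tag{2}$$
Taking $g_j=h_jg$ in the definition of $\|hg\|_\sharp$ also gives
$$\|M(h)g\|\lesssim\eta\|h\|\|g\|\qquad\text{for }g\in S^\perp.\tag{3}$$

## 4 Finding a Good Space of Linear Forms

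In this section we prove the following.

**Theorem 4.1.** *From $\hat A$ we can compute in polynomial time a subspace $H\subseteq\mathbb R^n$, with projector $\Pi$, such that with probability $1-e^{-\Omega(n)}$ the following hold for every $i$.*

1. *There is a subspace $K_i$, independent of $a_i$, with $\dim K_i\ge3n/4$, with $\dim\mathrm{Sym}^{\ell-1}(K_i)\ge(1-\delta/4)D_{\ell-1}$, and with $\Pi_{K_i}\Pi=\Pi_{K_i}+O_\theta(\lambda^8)$.*
2. *$\|\Pi a_i\|\ge\theta/2$.*
3. *$\|M(h)f_i\|\lesssim\lambda^8$ for every unit $h\in H$ with $h(a_i)=0$.*

We first work with a small set of coordinates. Split $x=(y,z)$, where $y\in\mathbb R^m$ and $m\le c_1n/18$, and write $a=(a_y,a_z)$. Let $N=\dim\mathrm{Sym}^\ell(\mathbb R^{n-m})=\Theta(n^\ell)$. Let $\phi(z)\in\mathbb R^N$ be $z^{\otimes\ell}$ in orthonormal coordinates.

A matrix $G\in\mathbb R^{m\times N}$ defines a polynomial $G(x)=y^TG\phi(z)$ of degree $\ell+1$. Put $\|\nabla G\|_*^2=\sum_j\|\partial_jG\|_*^2$, and define $\|\nabla G\|_0$ in the same way.

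### 4.1 An interpolation lemma

For a subspace $\mathcal Z\subseteq\mathbb R^{m\times N}$ and $v\in\mathbb R^m$, let $C_v^{\mathcal Z}:\mathcal Z\to\mathbb R^N$ be the contraction $G\mapsto G^Tv$. Singular values beyond the rank are zero.

**Lemma 4.2.** *Fix $\mathcal Z$, and consider either of two settings:*

- *(a) $p\sim N(0,\mathrm{Id}_N)$, $\nu=n$ and $\sigma=\kappa$;*
- *(b) $p=\phi(a_z)$, $\nu=\lceil N/2\rceil$ and $\sigma=\kappa^5$.*

*Let $\Gamma$ be the set of unit vectors $v$ with $\sigma_\nu(C_v^{\mathcal Z})\ge\sigma$. With probability $1-e^{-\Omega(n)}$, the following holds for all unit $h\in\mathbb R^m$ and all $\xi\ge0$. If $|\langle h,v\rangle|\le\xi$ for every unit $v\notin\Gamma$, then some $G\in\mathcal Z$ satisfies*
$$\|G\|\le\frac1{\sigma\kappa^2},\qquad\|Gp-h\|\le\xi.$$

*Proof.* The adjoint of $C_v^{\mathcal Z}$ sends $p$ to $\Pi_{\mathcal Z}(vp^T)$. For fixed $v\in\Gamma$,
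$$\Pr\big[\|\Pi_{\mathcal Z}(vp^T)\|<2\sigma\kappa^2\big]\le\kappa^{c_1n}.$$
In setting (a), this follows from the Gaussian density bound in $n$ directions. In setting (b), it is Corollary 3.2 with $\omega=\kappa$.

The set $\Gamma$ contains a $\sigma\kappa^3$-net of size at most $\kappa^{-9m}\le\kappa^{-c_1n/2}$. Also $\|p\|\le1/\kappa$ with probability $1-e^{-\Omega(n)}$. A union bound therefore gives $\|\Pi_{\mathcal Z}(vp^T)\|\ge\sigma\kappa^2$ for all $v\in\Gamma$. Consequently, for every $v\in\mathbb R^m$,
$$\langle h,v\rangle\le\xi\|v\|+(\sigma\kappa^2)^{-1}\|\Pi_{\mathcal Z}(vp^T)\|.$$
The right side is the support function of the compact convex set
$$\{e+Gp:\ \|e\|\le\xi,\ G\in\mathcal Z,\ \|G\|\le(\sigma\kappa^2)^{-1}\}.$$
So this set contains $h$. ∎

### 4.2 A random test

Let $s=\lceil3N/4\rceil$. Draw a standard Gaussian matrix $L\in\mathbb R^{N\times s}$, with columns $L_t$. For $h\in\mathbb R^m$, define the quadratic form
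$$Q(h)=\sum_{t=1}^s\ \min_G\Big(\|GL-he_t^T\|^2+\kappa^8\|G\|^2+\kappa^{-20}\|\nabla G\|_*^2\Big).$$
The next two lemmas show that $Q$ is small on a large subspace, and that forms with small $Q$ have the property we need.

**Lemma 4.3.** *There is a subspace $U\subseteq\mathbb R^m$ of dimension at most $8cn^{\ell+1}/N$, determined by $\|\cdot\|_0$ and $L$, such that with probability $1-e^{-\Omega(n)}$ we have $Q(h)\lesssim\kappa^2$ for all unit $h\perp U$.*

*Proof.* Let $\mathcal Z=\{G:\ GL=0,\ \|\nabla G\|_0=0\}$. Each of the $n$ partial derivatives imposes at most $cn^\ell$ conditions. So $\mathcal Z$ has codimension at most $cn^{\ell+1}$ in $\{G:GL=0\}$.

Call a unit vector $v$ *blocked* if $\sigma_{2n}(C_v^{\mathcal Z})\le\kappa$. For a blocked $v$, there is a subspace $P_v\subseteq\ker L^T$, of dimension at least $N-s-2n\ge N/8$, on which $\|\Pi_{\mathcal Z}(vp^T)\|\le\kappa\|p\|$. Here we used $\ell\ge2$.

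Put $k_0=\lfloor8cn^{\ell+1}/N\rfloor+1$, which is at most $n$ for small $c$. We claim that any $k_0$ blocked vectors $v_j$ have least singular value at most $\sqrt{k_0}\,\kappa$. Otherwise, for $p_j\in P_{v_j}$ not all zero, the matrix $X=\sum_jv_jp_j^T$ would satisfy
$$\|X\|>\sqrt{k_0}\,\kappa\Big(\sum_j\|p_j\|^2\Big)^{1/2}\ge\|\Pi_{\mathcal Z}X\|.$$
These matrices would form a subspace of $\{G:GL=0\}$ that meets $\mathcal Z$ trivially and has dimension at least $k_0N/8>cn^{\ell+1}$. This is impossible.

If the blocked vectors span fewer than $k_0$ dimensions, let $U$ be their span. Otherwise, choose $k_0$ of them that span a parallelepiped of maximum volume. By the claim and the leave-one-out bound, one of these is within $k_0\kappa$ of the span $U$ of the others. By maximality, so is every blocked vector. In both cases,
$$|\langle h,v\rangle|\le n\kappa\qquad\text{for all unit }h\perp U\text{ and all blocked }v.\tag{4}$$

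Now fix $t$, and let
$$\mathcal Z_t=\{G:\ \|\nabla G\|_0=0,\ \nabla G(a)=0,\ GL_{t'}=0\text{ for }t'\ne t\}.$$
This space is independent of $L_t$. It contains a subspace of $\mathcal Z$ of codimension at most $n$, so $\sigma_n(C_v^{\mathcal Z_t})\ge\sigma_{2n}(C_v^{\mathcal Z})$.

Apply Lemma 4.2(a) to $\mathcal Z_t$ with $p=L_t$. Every unit vector outside $\Gamma$ is blocked. By (4), for each unit $h\perp U$ we obtain $G\in\mathcal Z_t$ with $\|G\|\le\kappa^{-3}$ and $\|GL-he_t^T\|\le n\kappa$. By (1), $\|\nabla G\|_*\lesssim\eta\kappa^{-3}=\kappa^{11}$. So the $t$-th term of $Q(h)$ is $\lesssim\kappa^2$. A union bound over $t$ finishes the proof. ∎

**Lemma 4.4.** *With probability $1-e^{-\Omega(n)}$, the following holds for all unit $h,u\in\mathbb R^m$. If $Q(h),Q(u)\le2\kappa$, $h(a)=0$ and $|u(a)|\ge\theta^2$, then $\|M(h)f\|\lesssim\sqrt\kappa$.*

*Proof.* Restrict the quadratic form $\|\nabla G\|_0^2$ to $\{G:G^Ta_y=0\}$. Let $\mathcal Z$ be the span of its eigenvectors with eigenvalue at most $\kappa^{16}$. This space is independent of $a_z$, so we may assume the conclusion of Lemma 4.2(b) for it. We may also assume $\|L\|_{\rm op}\le1/\theta$.

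*A large family of matrices.* Let $G_t$ and $G_t'$ be the minimizers in $Q(h)$ and $Q(u)$. For a unit vector $(w,w')\in\mathbb R^{2s}$, put $G=\sum_t(w_tG_t+w'_tG'_t)$. By Cauchy–Schwarz and (1),
$$\|GL-hw^T-uw'^T\|\le2\sqrt\kappa,\qquad\|G\|\le\kappa^{-4},\qquad\|\nabla G\|_0\le\kappa^{10}.\tag{5}$$

Restrict $(w,w')$ to the subspace on which $G^Ta_y=0$. It has dimension at least $2s-N\ge N/2$. Multiplying the first bound in (5) by $a_y^T$ gives $\theta^2\|w'\|\le6\sqrt\kappa$. With $\xi=8\theta^{-2}\sqrt\kappa$, it follows that
$$\|GL-hw^T\|\le\xi,\qquad\|w\|\ge1/2.$$
The last bound in (5) shows that $\bar G=\Pi_{\mathcal Z}G$ is within $\kappa^2$ of $G$.

*Interpolation at $a$.* Let $v$ be a unit vector with $|\langle h,v\rangle|\ge4\xi$. Then $\|v^TGL\|\ge\xi$, so
$$\|\bar G^Tv\|\ge\theta\xi-\kappa^2\ge\kappa.$$
In particular, the linear map $(w,w')\mapsto\bar G$ is injective. Since $\|\bar G\|\le\kappa^{-4}$, we get $\sigma_{\lceil N/2\rceil}(C_v^{\mathcal Z})\ge\kappa^5$, so $v\in\Gamma$.

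Lemma 4.2(b) now gives $G^\circ\in\mathcal Z$ with $\|G^\circ\|\le\kappa^{-7}$ such that $h'=G^\circ\phi(a_z)$ is within $4\xi$ of $h$. By the definition of $\mathcal Z$,
$$\nabla_yG^\circ(a)=h',\qquad\nabla_zG^\circ(a)=0,\qquad\|\nabla G^\circ\|_0\le\kappa.$$

*An expression for $h'f$.* Define
$$g_j=\begin{cases}h'_jf-f(a)\,\partial_jG^\circ&\text{if $x_j$ is a $y$-coordinate},\\[2pt] f(a)\,\partial_jG^\circ/\ell&\text{if $x_j$ is a $z$-coordinate}.\end{cases}$$
The polynomial $G^\circ$ has degree $1$ in $y$ and degree $\ell$ in $z$. Euler's identity therefore gives $\sum_jx_jg_j=h'f$. Each $g_j$ vanishes at $a$, and satisfies $\|g_j\|_0\lesssim\kappa$ and $\|g_j\|\lesssim\kappa^{-7}$. By (1), $\|g_j\|_*\lesssim\kappa$. Hence
$$\|hf\|_\sharp\lesssim\|h-h'\|+\kappa\lesssim\sqrt\kappa.\qquad∎$$

### 4.3 Proof of Theorem 4.1

Partition the coordinates into $q=\lceil54/c_1\rceil$ nearly equal blocks. Each pair of blocks $\{b,b'\}$ has at most $c_1n/18$ coordinates. Construct the form $Q_{bb'}$ of Section 4.2 with these coordinates as $y$. Write $h^b$ for the part of $h$ in block $b$, and set
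$$\bar Q(h)=\sum_b\sum_{b'\ne b}Q_{bb'}(h^b).$$
Let $H$ be the span of the eigenvectors of $\bar Q$ with eigenvalue at most $\kappa$. Since $\bar Q$ is block diagonal, $H=\bigoplus_bH^b$. By the triangle inequality for $\sqrt{Q_{bb'}}$, we have $Q_{bb'}\le2\kappa$ on unit vectors of $H^b\oplus H^{b'}$.

Fix $i$, and let $U_{bb'}$ be the subspaces given by Lemma 4.3. Put
$$K_i=\{h:\ h^b\perp U_{bb'}\text{ for all }b\ne b'\}.$$
This space is independent of $a_i$ and has codimension $O(q^2cn)$. The two dimension bounds follow by choosing $c$ small. On unit vectors of $K_i$ we have $\bar Q\lesssim\kappa^2$, so their distance from $H$ is $\lesssim\sqrt\kappa=\lambda^8$. This proves the first claim.

With probability $1-e^{-\Omega(n)}$, we have $\|\Pi_{K_i}a\|\ge\theta$. Together with the first claim, this proves the second.

By the second claim, some block $b_0$ has a unit vector $u\in H^{b_0}$ with $|u(a)|\ge\theta^2$. A unit $h\in H$ with $h(a)=0$ can be written as
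$$h=\sum_b\Big(h^b-\frac{h^b(a)}{u(a)}\,u\Big).$$
Each summand lies in $H^b+H^{b_0}$, vanishes at $a$, and has norm $\lesssim1$. Apply Lemma 4.4 to each normalized nonzero summand, using any second block when $b=b_0$. This proves the third claim. Finally, take a union bound over $i$ and the pairs of blocks. ∎

## 5 Recovering the Projections

We now condition on the input and on $H$, and assume the conclusions of Lemma 3.3 and Theorem 4.1. For a unit vector $h$ in a given plane, let $h^\perp$ be a unit vector of that plane orthogonal to $h$. The distance between two lines is the sine of their angle.

**Algorithm 1.**

1. Choose a uniformly random plane $\Lambda\subseteq H$, and a $\lambda^7$-net of its unit circle.
2. For each $h$ in the net, let $\mathcal R_h$ and $\mathcal L_h$ be the spans of the eigenvectors of $M(h)^TM(h)$ and $M(h)M(h)^T$, respectively, with eigenvalue at most $\lambda^{12}$.
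3. Maximize $\langle\psi,M(h^\perp)g\rangle$ over unit $\psi\in\mathcal L_h$ and unit $g\in\mathcal R_h$. Accept $h$ if both spaces are nonzero and the maximum is at least $\lambda$.
4. Keep a maximal set of accepted $h$ whose lines have pairwise distance at least $\lambda^4$.
5. For each kept $h$, with maximizers $\psi$ and $g$, define $v_0\in H$ by $\langle v_0,w\rangle=\langle\psi,M(w)g\rangle$ for all $w\in H$. Output $v=v_0/\|v_0\|$.

**Theorem 5.1.** *Algorithm 1 outputs at most $R+r$ vectors. With probability at least $1-\varepsilon$, for every $i$ one of them equals $\pm\Pi a_i/\|\Pi a_i\|+O_\theta(\lambda)$.*

The following lemma gives both the size of the list and its accuracy. Call the line through a unit vector $h$ in a plane *$(\alpha,\gamma)$-critical* if there are unit vectors $\psi,g$ with
$$\|M(h)g\|\le\alpha,\qquad\|M(h)^T\psi\|\le\alpha,\qquad|\langle\psi,M(h^\perp)g\rangle|\ge\gamma.$$

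**Lemma 5.2.** *Let $\alpha\ge\lambda^6$ and $\Delta=3(R+r+1)\alpha/\gamma$. In any plane, a set of $(\alpha,\gamma)$-critical lines with pairwise distances greater than $\Delta$ has at most $R+r$ elements. Consequently, a uniformly random line of the plane is critical with probability at most $(R+r)\Delta$.*

*Proof.* Suppose that there are $R+r+1$ such lines, with witnesses $h_j,\psi_j,g_j$. Then $\Delta<1$. For $j\ne t$, the vector $h_t^\perp$ is a combination of $h_t$ and $h_j$ with coefficients of size at most $1/\Delta$. Since $\|M(h_t)^T\psi_t\|$ and $\|M(h_j)g_j\|$ are at most $\alpha$,
$$|\langle\psi_t,M(h_t^\perp)g_j\rangle|\le2\alpha/\Delta.$$

As $\dim S\le R+r$, some nontrivial combination $g=\sum_j\mu_jg_j$ lies in $S^\perp$. Normalize it so that $\max_j|\mu_j|=\mu_t=1$. By (3), $\|M(h_t^\perp)g\|\le\alpha$. Therefore
$$\gamma\le|\langle\psi_t,M(h_t^\perp)g_t\rangle|\le\alpha+2(R+r)\alpha/\Delta<\gamma,$$
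a contradiction.

For the last statement, every critical line is within $\Delta$ of a maximal separated set. The lines within $\Delta$ of a given line have probability at most $\Delta$. ∎

*Proof of Theorem 5.1.* The kept lines are $(\lambda^6,\lambda)$-critical and $\lambda^4$-separated. Lemma 5.2 bounds their number by $R+r$.

Fix $a=a_i$. Except with probability $\sqrt n\,\theta$, we have $\|\Pi_\Lambda a\|\ge\theta\|\Pi a\|\gtrsim1$. Let $h_*$ be a unit vector of $\Lambda$ that vanishes at $a$, with a random sign. By rotation invariance, $h_*$ is uniform on the unit sphere of $H\cap a^\perp$.

*A line near $h_*$ is kept.* Let $h$ be the net point nearest to $h_*$. Theorem 4.1 gives $\|M(h)f\|\lesssim\lambda^7$, and (2) gives $\|M(h)^T\psi_a\|\lesssim\lambda^7$. So $f$ and $\psi_a$ are within $O_\theta(\lambda)$ of $\mathcal R_h$ and $\mathcal L_h$, respectively. On the other hand,
$$|\langle\psi_a,M(h^\perp)f\rangle|=|h^\perp(a)f(a)|\gtrsim1.$$
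Hence the maximum in step 3 is $\gtrsim1$, and $h$ is accepted. Some kept vector is therefore within $2\lambda^4$ of $\pm h_*$. Its maximizers satisfy
$$\|M(h_*)g\|\le3\lambda^4,\qquad\|M(h_*)^T\psi\|\le3\lambda^4,\qquad\|v_0\|\ge\lambda.\tag{6}$$

*Its output is correct.* Complete $h_*$ to a uniformly random orthonormal basis $h_*,w_2,w_3,\dots$ of $H\cap a^\perp$. Conditioned on the plane $\operatorname{span}(h_*,w_j)$, the line through $h_*$ is uniform in that plane. By Lemma 5.2 and a union bound, except with probability $O_\theta(\lambda^2)$, this line is not $(3\lambda^4,\lambda^2)$-critical in any of these planes.

In that case, (6) forces $|\langle v_0,w_j\rangle|<\lambda^2$ for every $j$. It also gives $|\langle v_0,h_*\rangle|\le3\lambda^4$. So the component of $v$ in $H\cap a^\perp$ has length at most $\sqrt n\,\lambda$. The orthogonal complement of $H\cap a^\perp$ in $H$ is spanned by $\Pi a$, which proves the approximation.

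Summing the failure probabilities over $i$ gives at most $\varepsilon$. ∎

## 6 From Projections to Subspaces

Our bound on the codimension of $H$ counts the other planted tensors as if they were adversarial. The last step of the algorithm removes this loss. Put $k=\lfloor(1+\delta)R/D_{\ell-1}\rfloor$.

**Algorithm 2.**

1. Compute $H$ as in Theorem 4.1, and run Algorithm 1.
2. For each output $v$, form the quadratic form on $\mathbb R^n$
$$q_v(x)=\min_\tau\ \big\|x\otimes v^{\otimes(\ell-1)}-(\mathrm{Id}\otimes\Pi^{\otimes(\ell-1)})\hat A\tau\big\|^2+\lambda^2\|\tau\|^2.$$
3. Let $F_v$ be the span of its eigenvectors with eigenvalue at most $\lambda$. Output $F_v$ if $\dim F_v\le k+1$.

The next lemma is the source of the optimal constant.

**Lemma 6.1.** *Fix a subspace $K$ that satisfies the dimension bounds of Theorem 4.1. Fix $\bar W\subseteq\mathbb R^n\otimes\mathrm{Sym}^{\ell-1}(K)$ of dimension at most $R$, and let $\beta=(\Pi_Ka)^{\otimes(\ell-1)}$. With probability at least $1-D_{\ell-1}2^{-c_1n}$, there is a subspace $F\subseteq\mathbb R^n$ of dimension at most $k$ such that*
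$$\operatorname{dist}(x,F)\le\theta^{-2}\operatorname{dist}(x\otimes\beta,\bar W)\qquad\text{for all }x.$$

*Proof.* Call $\beta$ *bad* if no such $F$ exists. In that case, the singular value decomposition of $x\mapsto\Pi_{\bar W^\perp}(x\otimes\beta)$ gives a subspace $X_\beta$ of dimension $k+1$ on which
$$\operatorname{dist}(x\otimes\beta,\bar W)\le\theta^2\|x\|.$$

Suppose that $\beta$ is bad with probability $\pi>D_{\ell-1}2^{-c_1n}$. Let $T=\lceil D_{\ell-1}/(1+\delta)\rceil$, and draw $\beta_1,\dots,\beta_T$ independently, each conditioned on being bad.

The span of any $T-1$ of them has codimension at least $\delta D_{\ell-1}/4$ in $\mathrm{Sym}^{\ell-1}(K)$. By Corollary 3.2, each $\beta_t$ has distance less than $\theta$ from the span of the others with probability at most $2^{-c_1n}/\pi<1/T$. So there is a choice of bad $\beta_1,\dots,\beta_T$ with least singular value at least $\theta/\sqrt T$.

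For $x_t\in X_{\beta_t}$ with $\sum_t\|x_t\|^2=1$, the tensor $\sum_tx_t\otimes\beta_t$ has norm at least $\theta/\sqrt T$. Its distance from $\bar W$ is at most $\theta^2\sqrt T$, which is smaller. Projection onto $\bar W$ is therefore injective on a space of dimension $(k+1)T>R$. This is a contradiction. ∎

*Proof of Theorems 2.1 and 2.3.* Algorithm 2 performs $\mathrm{poly}(n,1/\lambda)$ least squares computations and spectral decompositions of polynomial size. The length of its list is bounded by Theorem 5.1.

Fix $i$, write $a=a_i$, and let $v$ be the output of Algorithm 1 that corresponds to $a$. Then
$$v^{\otimes(\ell-1)}=\mu\,(\Pi a)^{\otimes(\ell-1)}+O_\theta(\lambda)$$
for a scalar $\mu$ with $1\lesssim|\mu|\lesssim1$.

*The subspace $F_v$ is close to $a$.* Take $\tau=\mu\tau_i$, with $\tau_i$ from Lemma 3.3. This gives $q_v(a)\lesssim\lambda^2$. Hence $\operatorname{dist}(a,F_v)\lesssim\sqrt\lambda$, so this distance is at most $\varepsilon$.

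*The subspace $F_v$ is small.* Let $x\in F_v$ be a unit vector, and let $\tau$ be the minimizer in $q_v(x)$. The residual has norm at most $\sqrt\lambda$, and $\|\tau\|\le\lambda^{-1/2}$. Since $A\tau\in S$, we can write
$$A\tau=w+\sum_j\gamma_ja_j^{\otimes\ell},\qquad w\in W.$$
If $K$ is a subspace of any $K_j$, then $\Pi_K\Pi=\Pi_K+O_\theta(\lambda^8)$. Applying $\mathrm{Id}\otimes\Pi_K^{\otimes(\ell-1)}$ to the residual gives
$$(\mathrm{Id}\otimes\Pi_K^{\otimes(\ell-1)})A\tau=\mu\,x\otimes(\Pi_Ka)^{\otimes(\ell-1)}+O_\theta(\sqrt\lambda).\tag{7}$$

First take $K=K_j\cap a^\perp$ for some $j\ne i$. The main term on the right of (7) vanishes, so $\|\Pi_K^{\otimes\ell}A\tau\|\lesssim\sqrt\lambda$. This $K$ is independent of $a_j$ and has dimension at least $n/2$. By Corollary 3.2, with probability $1-e^{-\Omega(n)}$ the tensor $(\Pi_Ka_j)^{\otimes\ell}$ has distance at least $\theta$ from
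$$\Pi_K^{\otimes\ell}\big(W+\operatorname{span}\{a_t^{\otimes\ell}:t\ne j\}\big).$$
This event does not depend on $x$, and it implies $|\gamma_j|\lesssim\sqrt\lambda$.

Now take $K=K_i$. Put $\beta=(\Pi_Ka)^{\otimes(\ell-1)}$ and $\bar W=(\mathrm{Id}\otimes\Pi_K^{\otimes(\ell-1)})W$. Using the bounds on the $\gamma_j$ in (7), we obtain
$$\operatorname{dist}\big((\mu x-\gamma_ia)\otimes\beta,\ \bar W\big)\lesssim\sqrt\lambda.$$
Both $K$ and $\bar W$ are independent of $a$, so Lemma 6.1 applies. It shows that every unit $x\in F_v$ is within $O_\theta(\sqrt\lambda)$ of the single subspace $F+\operatorname{span}(a)$. This distance is less than $1$, so $\dim F_v\le k+1$. Thus $F_v$ is output.

A union bound over $i$ and $j$ gives total failure probability at most $\varepsilon+e^{-\Omega(n)}$. ∎

## 7 A Tight Example

*Proof of Proposition 2.2.* Let $U\subset\mathbb R^n$ have dimension $k$. Let $W$ be the span of the symmetrizations of $u\otimes\tau$, for $u\in U$ and $\tau\in\mathrm{Sym}^{\ell-1}(\mathbb R^n)$. Then $\dim W\le kD_{\ell-1}\le R$.

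Let $a=a_1$ be a perturbation of a unit vector in $U^\perp$, and put $a'=\Pi_{U^\perp}a$. Since $a^{\otimes\ell}-a'^{\otimes\ell}\in W$, the subspace $S$ depends on $a$ only through $a'$. So, conditioned on $a'$ and on the output, $\Pi_Ua$ is still Gaussian with variance $\rho^2/n$ in each direction.

Let $F$ be a listed subspace. Since $\dim F\le k$, there is a unit vector $h\in U\oplus\operatorname{span}(a')$ orthogonal to $F$. We have $\operatorname{dist}(a,F)\ge|\langle h,a\rangle|$.

If $\|\Pi_Uh\|\ge1/20$, then $|\langle h,a\rangle|\le\varepsilon$ has conditional probability at most $20\varepsilon\sqrt n/\rho$.

Otherwise, consider the event that $\|a'\|\ge1/2$ and $\|a\|\le3$, which has probability $1-e^{-\Omega(n)}$. On this event,
$$|\langle h,a\rangle|\ge0.99\|a'\|-3/20>1/3>\varepsilon.$$
A union bound over the $J$ subspaces completes the proof. ∎
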